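\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{thmtools}
\usepackage{thm-restate}

\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\cW{\mathcal{W}}
\def\fa{\mathfrak{a}}
\def\fm{\mathfrak{m}}
\def\fn{\mathfrak{n}}
\def\id{\mathbf{1}}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[The unknotting number and the Jones polynomial]{The unknotting number, the Jones polynomial, and finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Machine learning experiments have suggested that the Jones polynomial, and especially its behaviour near $t=1$, knows more about the unknotting number than has been noticed. We show that it gives no new obstruction to unknotting number one when it is read to finite precision, in the following sense. Let $K$ be a knot, and let $d$ be the dimension of the first homology of its double branched cover with $\F_3$ coefficients, a classical lower bound on the unknotting number. If $d\le 1$, then there is a knot with unknotting number one and the same Alexander polynomial as $K$ whose Jones polynomial agrees with that of $K$ modulo any given ideal of finite index, and approximates it, with any given number of derivatives, at any given finite set of points of $[3/4,4/3]\setminus\{1\}$. If $d\ge 2$, the same conclusions about the Jones polynomial hold with any unknotting number $m\ge d$, provided that the ideal is not contained in $(3,t+1)$. We determine the profinite closure of the set of Jones polynomials of knots with unknotting number one. We also obtain a congruence theorem for the HOMFLYPT polynomial when $1+z^2$ is invertible modulo the ideal.
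\end{abstract}

\maketitle

\section{Introduction}

Polynomial invariants are among the most accessible invariants of a knot $K$ in $S^3$, but their geometric content is often hard to identify. We write $\Delta_K$ for the \emph{Alexander polynomial} of $K$ and $V_K$ for its \emph{Jones polynomial}. Both lie in the ring $\Lambda:=\Z[t^{\pm1}]$. The \emph{unknotting number} $u(K)$ is the least number of times that $K$ has to pass through itself in order to become trivial. For background on these notions, see Lickorish~\cite{Lickorish-book}.

\subsection{The unknotting number and the Jones polynomial.}
Kondo~\cite{Kondo} and Sakai~\cite{Sakai} have shown that every Alexander polynomial is that of a knot with unknotting number one. Ohyama, Taniyama, and Yamada~\cite{OTY} have proved the analogous statement for the Vassiliev invariants up to any fixed order. So these invariants, on their own, never show that $u(K)>1$.

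The Jones polynomial is different. Let $\Sigma(K)$ be the double cover of $S^3$ branched along $K$. By a theorem of Wendt~\cite{Wendt},
\begin{equation}\label{eqn:Wendt}
u(K)\ge \dim H_1(\Sigma(K);\F_p)
\end{equation}
for every prime $p$. Set
\[
d(K):=\dim H_1(\Sigma(K);\F_3)\quad\text{and}\quad \omega:=e^{\pi i/3}.
\]
Lickorish and Millett~\cite{LM-evaluations} have shown that
\begin{equation}\label{eqn:LM}
V_K(\omega)=\pm(i\sqrt3)^{d(K)},
\end{equation}
so the bound $u(K)\ge d(K)$ can be read off from $V_K$. Traczyk~\cite{Traczyk} related the sign in~\eqref{eqn:LM} to the signs of the crossing changes. Miyazawa~\cite{Miyazawa} found a congruence between $V_K'(-1)$, the Alexander polynomial, and the signature that holds when $u(K)=1$. Further criteria involving special values of polynomials are due to Stoimenow~\cite{Stoimenow}.

More recently, Applebaum, Blackwell, Davies, Edlich, Juh\'asz, Lackenby, Toma\v{s}ev, and Zheng~\cite{RL} trained neural networks to choose unknotting crossing changes. The Jones polynomial helped the networks more than any other invariant that they tried, and a saliency analysis singled out the values of $V_K$ and $V_K'$ close to $t=1$. This led them to propose that $V_K$ carries information about $u(K)$ that had not been noticed. The aim of this paper is to test this proposal. We ask which unknotting numbers are compatible with a given Jones polynomial when that polynomial is only known to finite, but arbitrarily high, precision.

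\begin{defn}
A \emph{precision} is a tuple $\pi=(I,S,k,\varepsilon)$, where $I\subset\Lambda$ is an ideal of finite index, $S$ is a non-empty finite subset of $[3/4,4/3]\setminus\{1\}$, $k\ge 0$ is an integer, and $\varepsilon>0$. We say that $f$, $g\in\Lambda$ \emph{agree to precision $\pi$} if $f\equiv g \pmod I$ and
\[
|f^{(h)}(x)-g^{(h)}(x)|<\varepsilon \quad\text{for all } x\in S \text{ and } 0\le h\le k.
\]
\end{defn}

Every ideal of finite index contains $(n,t^n-1)$ for some $n\ge1$. For a suitable $I$, the class of $f$ modulo $I$ determines the values of $f$ and of any given number of its derivatives at any given finite set of roots of unity, modulo any given positive integer.

\subsection{Knots with unknotting number one.}
Our main result says that $d(K)\le1$ is the only obstruction to unknotting number one that is visible at finite precision. This remains true if the Alexander polynomial is known exactly.

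\begin{restatable}{thm}{thmmain}\label{thm:main}
Let $K$ be a knot with $d(K)\le1$, and let $\pi$ be a precision. Then there is a knot $K'$ such that $u(K')=1$, $\Delta_{K'}=\Delta_K$, and $V_{K'}$ agrees with $V_K$ to precision~$\pi$.
\end{restatable}

The hypothesis holds whenever the determinant of $K$ is not divisible by $9$. It also holds for every 2-bridge knot, including the torus knot $T_{2,2n+1}$, which has unknotting number $n$. So, for such knots, a congruence criterion like Miyazawa's can only succeed by using a further invariant, such as the signature.

We can also say exactly which polynomials occur. The Jones polynomial of any knot satisfies
\begin{equation}\label{eqn:classical}
f(1)=1,\qquad f'(1)=0,\qquad f(\omega^2)=1,\qquad f(i)=\pm1;
\end{equation}
see Jones~\cite[Section~12]{Jones} and Murakami~\cite{Murakami}. We call $f\in\Lambda$ \emph{admissible} if it satisfies~\eqref{eqn:classical} and $f(\omega)\in\{\pm1,\pm i\sqrt3\}$. Given $S$ and $k$ as above, let
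\[
B=B(S,k):=\prod_{x\in S}\R[t]/(t-x)^{k+1}.
\]
The image of $f\in\Lambda$ in this finite-dimensional real algebra is the \emph{jet} of $f$. It records the derivatives of $f$ of order at most $k$ at the points of $S$.

\begin{restatable}{thm}{thmclosure}\label{thm:closure}
A polynomial $f\in\Lambda$ is admissible if and only if, for every ideal $I\subset\Lambda$ of finite index, there is a knot $K'$ with $u(K')=1$ and $V_{K'}\equiv f\pmod I$. Furthermore, for each admissible $f$ and each such $I$, the jets of these polynomials $V_{K'}$ are dense in $B(S,k)$, for any non-empty finite set $S\subset[3/4,4/3]\setminus\{1\}$ and any $k\ge0$.
\end{restatable}

There is related work in which the unknotting number plays no role. Aiello, Baader, and Ferretti~\cite{ABF} used \eqref{eqn:LM} and~\eqref{eqn:classical} to restrict Jones polynomials modulo primes. Eliahou and Fromentin~\cite{EF} have constructed non-trivial knots whose Jones polynomials are trivial modulo powers of two. Density of the Jones representations at a given parameter has been studied by Freedman, Larsen, and Wang~\cite{FLW} and by Kuperberg~\cite{Kuperberg}. Our proofs do not use these results.

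\subsection{Higher unknotting numbers.}
By taking connected sums, we obtain a statement about all knots.

\begin{restatable}{thm}{thmhigher}\label{thm:higher}
Let $K$ be a knot and let $\pi=(I,S,k,\varepsilon)$ be a precision. If $d(K)\ge2$, assume that $I$ is not contained in the maximal ideal $(3,t+1)$. Then, for every integer $m\ge\max\{d(K),1\}$, there is a knot $K'$ such that $u(K')=m$ and $V_{K'}$ agrees with $V_K$ to precision~$\pi$.
\end{restatable}

The condition $m\ge d(K)$ cannot be weakened. Indeed, by \eqref{eqn:Wendt} and~\eqref{eqn:LM}, the knots $K'$ with $u(K')<d(K)$ give only finitely many values $V_{K'}(\omega)$, and none of them is $V_K(\omega)$. So these knots are all distinguished from $K$ modulo $(p,t^2-t+1)$ when $p$ is a large prime.

\subsection{The HOMFLYPT polynomial.}
The Alexander and Jones polynomials are both specialisations of the HOMFLYPT polynomial $P_K\in\Z[v^{\pm2},z^2]$, and we work with $P_K$ throughout. This gives the following result, in which there is no hypothesis on the knot.

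\begin{restatable}{thm}{thmhomfly}\label{thm:homfly}
Let $I\subset\Z[v^{\pm2},z^2]$ be an ideal of finite index modulo which $1+z^2$ is invertible. Then, for every knot $K$, there is a knot $K'$ such that $u(K')=1$, $\Delta_{K'}=\Delta_K$, and $P_{K'}\equiv P_K\pmod I$.
\end{restatable}

Some assumption on $I$ is needed, because $V_K(\omega)$ is a value of $P_K$ at a point where $1+z^2=0$.

\subsection{The method and its limitations.}
We insert a tangle into the band of a Whitehead double of the unknot, choosing the tangle so that it disappears once the clasp is opened. The polynomial of the resulting knot depends on a single coefficient of the tangle. In Section~\ref{sec:tangles}, we give two kinds of operations on such tangles, twisting and encircling, that act on this coefficient by affine maps with different fixed points. Over a finite ring in which these maps are invertible, their inverses are among their iterates. Their commutators are translations, and this allows us to add polynomials. We carry this out, and deal with the non-invertible case, in Section~\ref{sec:congruences}. Near $t=1$, encircling is a contraction, which gives the approximation statement in Section~\ref{sec:near-one}. The theorems are proved in Section~\ref{sec:proofs}.

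We do not settle whether one can achieve $V_{K'}=V_K$ in Theorem~\ref{thm:main}, nor what happens in Theorem~\ref{thm:higher} when $d(K)\ge2$ and $I\subset(3,t+1)$. In particular, we have no control over the degrees or the individual coefficients of $V_{K'}$. Our diagrams are typically very large, so the results are compatible with the statistical usefulness of the Jones polynomial on the diagrams considered in~\cite{RL}.

\section{Some background on skein theory}

\subsection{Conventions.}
The HOMFLYPT polynomial of oriented links takes the value $1$ on the unknot and satisfies
\[
v^{-1}P_{L_+}-vP_{L_-}=zP_{L_0};
\]
see \cite{LM-polynomial} or \cite[Chapters~15 and~16]{Lickorish-book}. Adding a split unknotted component multiplies it by $\delta:=(v^{-1}-v)/z$, and it is multiplicative under connected sum. The positive and negative Hopf links $H_\pm$ have
\begin{equation}\label{eqn:Hopf}
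P_{H_+}=v^2\delta+vz\quad\text{and}\quad P_{H_-}=v^{-2}\delta-v^{-1}z.
\end{equation}
We will use the notation
\[
w:=v^2,\qquad \alpha:=1+z^2,\qquad R:=\Z[w^{\pm1},\alpha],
\]
\[
Q:=(1-w)^2-wz^2,\qquad E_+:=1-\alpha w^{-1},\qquad E_-:=1-\alpha w.
\]
For a knot $K$, we have $P_K\in R$. When $z=v^{-1}-v$, the constant function $1$ satisfies the skein relation. The kernel of this substitution on $R$ is generated by $Q$, so
\begin{equation}\label{eqn:WK}
P_K=1+QW_K\quad\text{for a unique } W_K\in R.
\end{equation}

Setting $w=1$ in $P_K$ gives the Conway polynomial, which is equivalent to $\Delta_K$. The Jones polynomial is the image of $P_K$ under the homomorphism
\[
\jmath\colon R\to\Lambda,\qquad \jmath(w)=t^2,\qquad \jmath(\alpha)=t-1+t^{-1}.
\]
We have
\begin{equation}\label{eqn:specialise}
\begin{gathered}
\jmath(Q)=(1-t)(1-t^3),\\
\jmath(E_+)=t^{-3}(t-1)(t^2+1),\qquad \jmath(E_-)=-t^3\jmath(E_+).
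\end{gathered}
\end{equation}
Note that $t=i$ corresponds to $(w,\alpha)=(-1,-1)$, and that $t=\omega$ corresponds to $(w,\alpha)=(\omega^2,0)$.

\subsection{Tangles.}
Let $\id$ denote the tangle in a solid vertical cylinder that consists of two oppositely oriented vertical strands. All our tangles have the same oriented endpoints as $\id$. Let $e$ be the crossingless tangle that joins the two top endpoints to each other and the two bottom endpoints to each other. Modulo the skein relation, every tangle $T$ can be written uniquely as
\[
T=a(T)\,\id+b(T)\,e,\qquad a(T),\,b(T)\in\Q(v,z);
\]
see~\cite{LM-polynomial}. The coefficients are determined by two closures of $T$. Capping off the top and the bottom gives a link with polynomial $a(T)+\delta b(T)$. Joining the top to the bottom, as for a braid, gives a link with polynomial $\delta a(T)+b(T)$.

We write $TT'$ for the result of stacking $T$ and $T'$. As $e^2=\delta e$, we have the standard formula
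\begin{equation}\label{eqn:product}
a(TT')=a(T)\,a(T').
\end{equation}
Let $\tau$ be the full twist with two positive crossings. The skein relation gives $\tau=v^2\id+vz\,e$, and hence $a(\tau^{\pm1})=w^{\pm1}$.

\section{Retractable tangles}\label{sec:tangles}

\begin{defn}
A tangle is \emph{retractable} if it consists of two arcs, each running between the top and the bottom, and if capping off its top results in an unknotted arc. For such a tangle $T$, we set
\[
W(T):=\frac{a(T)-1}{1-w}.
\]
\end{defn}

The tangles $\tau^{\pm1}$ are retractable, and so is any product of retractable tangles. If we cap off both ends of a retractable tangle $T$, we obtain the unknot. So $a(T)+\delta b(T)=1$; i.e.,
\begin{equation}\label{eqn:retractable}
T=a(T)\,\id+\bigl(1-a(T)\bigr)\,e/\delta.
\end{equation}

\subsection{Closing up with a clasp.}
Consider the untwisted positive Whitehead double of a round circle. This is an unknot, and it is the boundary of a flat band whose two ends are hooked together in a clasp with two positive crossings. Let $K(T)$ be obtained by replacing the two edges of a segment of this band with the tangle $T$.

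\begin{lem}\label{lem:clasp}
If $T$ is retractable, then $K(T)$ is a knot with $u(K(T))\le1$ and
\[
P_{K(T)}=1+Q\,W(T).
\]
\end{lem}

\begin{proof}
Changing one crossing of the clasp unhooks the ends of the band. What remains is $T$ with both ends capped off, which is the unknot. Furthermore, $K(\id)$ is the unknot and $K(e)=H_+$. Hence, by~\eqref{eqn:retractable},
\[
P_{K(T)}=1+\bigl(a(T)-1\bigr)\bigl(1-P_{H_+}/\delta\bigr).
\]
By~\eqref{eqn:Hopf}, the last factor is $1-w-wz^2/(1-w)=Q/(1-w)$.
\end{proof}

\subsection{Encircling.}
We now describe the main geometric construction. Use coordinates $(x,y,h)$ on a large cylinder, where $h$ is the height, and place the strands $s_1$ and $s_2$ of $\id$ over the points $(0,0)$ and $(1,0)$. Let $C$ be the circle of radius $2$ about the origin in the plane $h=0$, so that $C$ encircles both strands. Join $s_1$ to $C$ by a thin band whose core is the segment from $(0,0,0)$ to $(-2,0,0)$. For some small $\eta>0$ and a choice of sign, the edges of the band run straight from $(0,0,-\eta)$ to the point of $C$ near $(-2,0,0)$ with $y=\pm\eta$, and from the nearby point of $C$ with $y=\mp\eta$ to $(0,0,\eta)$. So the band makes a quarter twist in one of the two possible directions. Form the band sum of $s_1$ and $C$, orienting $C$ compatibly.

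The height is weakly monotone along the new strand, and this strand winds once around $s_2$. Hence, the band sum is isotopic to a full twist. The two choices of sign are related by the reflection $y\mapsto-y$, so one of them gives $\tau$ and the other gives $\tau^{-1}$. For the choice that gives $\tau^{\pm1}$, let $\Psi_\pm(T)$ be obtained by replacing the two edges of a segment of the band with $T$, where the top of $T$ faces $C$. Thus,
\[
\Psi_\pm(\id)=\tau^{\pm1}\quad\text{and}\quad\Psi_\pm(e)=\id\cup C.
\]

\begin{lem}\label{lem:encircle}
If $T$ is retractable, then so is $\Psi_\pm(T)$, and
\[
W\bigl(\tau^{\mp1}\Psi_\pm(T)\bigr)=E_\pm\,W(T).
\]
\end{lem}

\begin{proof}
The tangle $\Psi_\pm(T)$ consists of two arcs running between the top and the bottom. Cap off its top and lower the cap to height $1$. The upper hemisphere bounded by $C$ now passes over the cap, and its interior misses the tangle. Isotope the part of the tangle that lies in $C$ across this hemisphere, so that it becomes a small cap on the top of $T$. As $T$ is retractable, we can then remove $T$ and pull the band back into $s_1$. This leaves an unknotted arc, so $\Psi_\pm(T)$ is retractable.

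We next compute $a(\id\cup C)$. This is a well-known eigenvalue, compare Morton and Hadji~\cite{MH}, but the calculation is short. Write $\id\cup C=a\,\id+b\,e$. For either orientation of $C$, the two closures of this tangle are the 2-component unlink and $H_+\#H_-$. So
\[
a+\delta b=\delta\quad\text{and}\quad \delta a+b=P_{H_+}P_{H_-}=\delta^2+z^2(\delta^2-1).
\]
Eliminating $b$, we obtain $a=\delta(1+z^2)=\delta\alpha$. It now follows from~\eqref{eqn:retractable} that
\[
a(\Psi_\pm(T))=w^{\pm1}a(T)+\alpha\bigl(1-a(T)\bigr).
\]
Multiplying by $a(\tau^{\mp1})=w^{\mp1}$ gives
\[
a\bigl(\tau^{\mp1}\Psi_\pm(T)\bigr)-1=(1-\alpha w^{\mp1})\bigl(a(T)-1\bigr),
\]
as required.
\end{proof}

\subsection{The polynomials that we can realise.}
Define an operation on $R$ by
\[
X\oplus Y:=X+Y+(1-w)XY.
\]
The map $X\mapsto1+(1-w)X$ turns $\oplus$ into multiplication. So $\oplus$ is commutative and associative with neutral element $0$, and \eqref{eqn:product} says that $W(TT')=W(T)\oplus W(T')$. For $j\in\Z$, let
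\[
X_j:=W(\tau^j)=\frac{w^j-1}{1-w}\in\Z[w^{\pm1}].
\]
Then $X_1=-1$, $X_{-1}=w^{-1}$, and
\begin{equation}\label{eqn:Xj}
X_j\oplus X_l=X_{j+l},\qquad X_j\oplus Y=X_j+w^jY,\qquad X_j|_{w=1}=-j.
\end{equation}

\begin{defn}
Let $\cW$ be the smallest subset of $R$ that contains $X_1$ and $X_{-1}$ and is closed under $\oplus$ and under multiplication by $E_+$ and by $E_-$.
\end{defn}

By Lemma~\ref{lem:encircle}, every element of $\cW$ is of the form $W(T)$ for a retractable tangle~$T$. Together with Lemma~\ref{lem:clasp}, this proves the following.

\begin{prop}\label{prop:realise}
For every $Y\in\cW$, there is a knot $K'$ with $u(K')\le1$ and $P_{K'}=1+QY$.
\end{prop}

\begin{rem}
The elements $X_1$ and $X_{-1}$ give the right-handed trefoil and the figure eight knot. The element $E_+X_{-1}$ gives a knot with Conway polynomial $1+z^4$ and Jones polynomial
\[
t^2-2t+3-3t^{-1}+3t^{-2}-2t^{-3}+2t^{-4}-t^{-5}.
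\]
\end{rem}

\section{Congruences}\label{sec:congruences}

\subsection{Finite quotients.}
In this subsection, $A$ is a finite quotient ring of $R$, and $N$ is the image of $\cW$ in $A$. We use the same symbols for elements of $R$ and their images. Every element $E$ of $A$ has a positive power $\epsilon$ that is idempotent. In the corresponding decomposition $A=\epsilon A\times(1-\epsilon)A$, the element $E$ is invertible in the first factor and nilpotent in the second.

\begin{lem}\label{lem:split}
If $\epsilon\in A$ is an idempotent power of $E_+$ or of $E_-$, then $N=\epsilon N\times(1-\epsilon)N$.
\end{lem}

\begin{proof}
We have $\epsilon N\subset N$ by the definition of $\cW$. Consider the set of $Y\in R$ such that $(1-\epsilon)Y\in N$. It is closed under $\oplus$ and under multiplication by $E_\pm$, since these operations are computed separately in the two factors of $A$. It contains $X_{\pm1}$, because
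\[
(1-\epsilon)X_{\pm1}=X_{\pm1}\oplus\epsilon X_{\mp1}.
\]
So it contains $\cW$, and therefore $(1-\epsilon)N\subset N$. Finally, for $Y$, $Y'\in N$, we have
\[
\epsilon Y+(1-\epsilon)Y'=\epsilon Y\oplus(1-\epsilon)Y'\in N.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:invertible}
If $E_+$ or $E_-$ is invertible in $A$, then $N$ contains $X_j+\alpha A$ for every $j\in\Z$.
\end{lem}

\begin{proof}
Let $E\in\{E_+,E_-\}$ be invertible. The maps
\[
\mu(Y):=EY\quad\text{and}\quad\rho(Y):=X_1\oplus Y=wY-1
\]
are injective and send the finite set $N$ to itself. Hence, they permute $N$. As
\[
\mu\rho(Y)-\rho\mu(Y)=1-E,
\]
the permutation $\mu\rho\mu^{-1}\rho^{-1}$ of $N$ is translation by $1-E$.

Let $G:=\{c\in A: N+c=N\}$, which is an additive subgroup of $A$. Conjugating a translation by $\mu$ or by $\rho^{\pm1}$, we see that $G$ is closed under multiplication by $E$ and by $w^{\pm1}$. These elements generate the ring $A$, so $G$ is an ideal. It contains $1-E$, which is a unit multiple of $\alpha$. Since $X_j\in N$, the result follows.
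\end{proof}

\begin{lem}\label{lem:nilpotent}
If $E_+$ and $E_-$ are both nilpotent in $A$, and $\fn$ is the ideal of $A$ that they generate, then $N$ contains $X_j+\fn$ for every $j\in\Z$.
\end{lem}

\begin{proof}
By~\eqref{eqn:Xj}, we have $X_j\oplus\fn=X_j+\fn$, so it suffices to show that $\fn\subset N$.

Since $\alpha\equiv w\pmod\fn$ and $X_l-X_{l+1}=w^l$, the elements $X_l$ generate the additive group $A/\fn$. So, for $h\ge1$, the group $\fn^h/\fn^{h+1}$ is generated by the elements $E_+^{p}E_-^{h-p}X_l$ with $0\le p\le h$, all of which lie in $N$. This group is finite, so they also generate it as a monoid. On $\fn^h$, the operation $\oplus$ agrees with addition modulo $\fn^{h+1}$. Hence, $N\cap\fn^h$ surjects onto $\fn^h/\fn^{h+1}$.

Let $W\in\fn$. Suppose that $Y\in N\cap\fn$ is congruent to $W$ modulo $\fn^h$; for $h=1$, we can take $Y=0$. Choose $Y'\in N\cap\fn^h$ that is congruent to $W-Y$ modulo $\fn^{h+1}$. Then $Y\oplus Y'\in N\cap\fn$ is congruent to $W$ modulo $\fn^{h+1}$. As $\fn$ is nilpotent, induction shows that $W\in N$.
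\end{proof}

\begin{prop}\label{prop:finite}
Let $I\subset R$ be an ideal of finite index. Suppose that $W\in R$ takes the value $0$ or $-1$ at $(w,\alpha)=(-1,-1)$, and that $W-X_j\in(\alpha)+I$ for some $j\in\Z$. Then $W$ is congruent modulo $I$ to an element of $\cW$.
\end{prop}

\begin{proof}
In $R/(E_+,E_-)$, we have $\alpha=w$, and this ring is $\Z[w]/(w^2-1)$. It embeds in $\Z\times\Z$ by evaluation at $(w,\alpha)=(1,1)$ and $(-1,-1)$, and the two values of any element have the same parity. Let $-l$ be the value of $W$ at $(1,1)$. Then $W$ and $X_l$ agree at $(1,1)$. At $(-1,-1)$, their values lie in $\{0,-1\}$ and have the same parity, so they agree there as well. Hence, $W-X_l\in(E_+,E_-)$.

Applying Lemma~\ref{lem:split} twice, we write $R/I=A_1\times A_2\times A_3$, where $E_+$ is invertible in $A_1$, $E_-$ is invertible in $A_2$, both are nilpotent in $A_3$, and the image of $\cW$ is the product of its images in the three factors. The image of $W$ lies in that of $\cW$ in $A_1$ and $A_2$ by Lemma~\ref{lem:invertible}, and in $A_3$ by Lemma~\ref{lem:nilpotent}.
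\end{proof}

\subsection{Fixing the Alexander polynomial.}
At $w=1$, the operation $\oplus$ is ordinary addition and $E_+=-z^2$. This allows us to turn a congruence into an equality there.

\begin{prop}\label{prop:Alexander}
Let $I\subset R$ be an ideal of finite index. Suppose that $W\in R$ satisfies the following conditions:
\begin{enumerate}
\item\label{it:Arf} its value at $(w,\alpha)=(-1,-1)$ is $0$ or $-1$;
\item\label{it:alpha} $W-X_j\in(\alpha)+(w-1)I$ for some $j\in\Z$.
\end{enumerate}
Then $W$ is congruent modulo $I\cap(w-1)$ to an element of $\cW$.
\end{prop}

\begin{proof}
Let
\[
\Gamma:=\{\,Y|_{w=1}: Y\in\cW\cap I\,\}\subset\Z[z^2].
\]
This set is closed under addition and under multiplication by $-z^2$. Let $n\ge1$ be the order of the permutation $Y\mapsto X_1\oplus Y$ of $R/I$. Then $X_{\pm n}\in I$, so $\pm n\in\Gamma$. Choose $q\ge1$ such that $E_+^q$ is idempotent modulo $I$. Then the two elements
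\[
E_+^qX_{\pm1}\oplus E_+^{2q}X_{\mp1}
\]
lie in $\cW\cap I$. So $\Gamma$ contains $\pm g$, where $g:=(-z^2)^{2q}-(-z^2)^q$. It follows that $\Gamma$ contains the ideal $\fa:=(n,g)$, which has finite index in $\Z[z^2]$.

The ideal
\[
I':=\{\,Y\in I: Y|_{w=1}\in\fa\,\}
\]
has finite index in $R$ and contains $(w-1)I$. By Proposition~\ref{prop:finite}, there is $Y_1\in\cW$ with $W-Y_1\in I'$. As $\fa\subset\Gamma$, there is $Y_2\in\cW\cap I$ that agrees with $W-Y_1$ at $w=1$. Then $Y_1\oplus Y_2$ is congruent to $W$ modulo $I$ and agrees with $W$ at $w=1$.
\end{proof}

\section{Evaluations near \texorpdfstring{$t=1$}{t=1}}\label{sec:near-one}

Fix a non-empty finite set $S\subset[3/4,4/3]\setminus\{1\}$ and an integer $k\ge0$, and let $B=B(S,k)$. We map $R$ to $B$ by applying $\jmath$ and taking the jet, and we suppress this map from the notation. We have
\[
1-\jmath(E_+)=t^{-1}-t^{-2}+t^{-3}.
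\]
For $t>0$, the right-hand side is positive and strictly decreasing. It is equal to $1$ at $t=1$ and to $52/27$ at $t=3/4$. Hence,
\begin{equation}\label{eqn:contraction}
0<|E_+(x)|<1\quad\text{for every }x\in S.
\end{equation}
In particular, $E_+$, $E_-$, and $E_+-1$ are units in $B$. So are $1-w$, $Q$, and $X_j$ for $j\ne0$.

We will need a standard fact about submonoids of vector spaces.

\begin{lem}\label{lem:monoid}
Let $M$ be an additive submonoid of a finite-dimensional real vector space. If $M$ is not dense, then there is a non-zero linear functional $\ell$ such that $\ell(M)\subset[0,\infty)$ or $\ell(M)\subset\Z$.
\end{lem}

\begin{proof}
Suppose that there is no functional of the first kind. Then the convex cone generated by $M$ is the whole space. Given $y\in M$, write $-y=\sum\lambda_jy_j$ with $y_j\in M$ and $\lambda_j\ge0$. By Dirichlet's approximation theorem, there are integers $q\ge1$ for which all the numbers $q\lambda_j$ are arbitrarily close to non-negative integers. Since $-y=(q-1)y+\sum q\lambda_jy_j$, we see that $-y\in\overline M$. So $\overline M$ is a proper closed subgroup, and such a subgroup admits a functional of the second kind.
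\end{proof}

\begin{lem}\label{lem:dense}
Let $I\subset R$ be an ideal of finite index. Then $\cW_0:=\cW\cap I\cap(w-1)$ has dense image in $B$.
\end{lem}

\begin{proof}
The set $\cW_0$ contains $0$ and is closed under $\oplus$ and under multiplication by $E_\pm$. Let $G\subset B$ be the image of $1+(1-w)\cW_0$. As $1-w$ is a unit, it suffices to show that $G$ is dense. Note that $G$ is a multiplicative monoid that is preserved by the maps $y\mapsto1+E_\pm(y-1)$.

Choose $n\ge1$ with $X_{\pm n}\in I$. Since $X_n\oplus X_{-n}=0$, we have
\[
Y_0:=E_+X_n\oplus E_+X_{-n}=(1-w)E_+(E_+-1)X_nX_{-n}.
\]
So $Y_0\in\cW_0$, and $\beta:=(1-w)Y_0$ is a unit in $B$. Let $s:=-t^3\in B$ and $D:=\dim B$. By~\eqref{eqn:specialise}, $E_-=sE_+$ in $B$. Hence, $G$ contains
\[
g_{q,j}:=1+E_+^qs^j\beta\qquad\text{for }0\le j\le D\le q.
\]
By~\eqref{eqn:contraction}, $g_{q,j}\to1$ as $q\to\infty$. The function $-t^3$ is injective on $S$ and has non-zero derivative there. So $s$ generates the algebra $B$, and its minimal polynomial is
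\[
\prod_{x\in S}(\xi+x^3)^{k+1}=\sum_{j=0}^Dc_j\xi^j,
\]
where every $c_j$ is positive.

Let $B_+$ be the group of elements of $B$ whose values at all the points of $S$ are positive. The logarithm is an isomorphism of topological groups from $B_+$ to $(B,+)$. We claim that $G\cap B_+$ is dense in $B_+$. Suppose that it is not, and apply Lemma~\ref{lem:monoid} to $\log(G\cap B_+)$. Since $\log g_{q,j}\to0$, in either case we obtain a non-zero functional $\ell$ on $B$ such that $\ell(\log g_{q,j})\ge0$ for $0\le j\le D$ and all large $q$.

Let $\lambda\in(0,1)$ be the maximum of $|E_+(x)|$ over those $x\in S$ for which $\ell$ is non-zero on the corresponding factor of $B$. In these factors, $E_+^q=O(q^k\lambda^q)$, and so
\[
\ell(\log g_{q,j})=\ell(E_+^qs^j\beta)+O(q^{2k}\lambda^{2q}).
\]
Thus, $\ell(E_+^qs^j\beta)\ge-o(\lambda^q)$ for each $j$. On the other hand, $\sum_jc_j\,\ell(E_+^qs^j\beta)=0$, and the $c_j$ are positive. Hence, $\ell(E_+^qs^j\beta)=o(\lambda^q)$ for each $j$. The elements $s^j\beta$ span $B$, so
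\begin{equation}\label{eqn:small}
\ell(E_+^qy)=o(\lambda^q)\quad\text{for every }y\in B.
\end{equation}
Now consider a point $x$ at which the maximum $\lambda$ is attained. Let $y$ be equal to $(t-x)^h$ in the corresponding factor and to zero in the others, where $h$ is maximal subject to $\ell(y)\ne0$. Then $\ell(E_+^qy)=E_+(x)^q\,\ell(y)$. This contradicts~\eqref{eqn:small}, proving the claim.

It remains to change signs. For each $x\in S$, one of $E_+(x)$ and $E_-(x)$ is negative. Let $y\in B_+$ be a large constant in the factor corresponding to $x$, and $1$ in the other factors. Then one of the elements $1+E_\pm(y-1)$ of $\overline G$ is negative at $x$ and is $1$ in the other factors. So the monoid $\overline G$ contains all the units of $B$, and hence $\overline G=B$.
\end{proof}

\begin{prop}\label{prop:dense}
Let $I\subset R$ be an ideal of finite index, and let $Y\in\cW$. Then the elements of $\cW$ that are congruent to $Y$ modulo $I\cap(w-1)$ have dense image in $B$.
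\end{prop}

\begin{proof}
Consider the set of $Y\in\cW$ for which the conclusion holds. It contains $X_{\pm1}$, because $X_{\pm1}\oplus\cW_0=X_{\pm1}+w^{\pm1}\cW_0$ has dense image by Lemma~\ref{lem:dense}. It is closed under multiplication by $E_\pm$, as these are units in $B$. It is closed under $\oplus$, since this operation respects congruences and defines a continuous surjection $B\times B\to B$. So it is all of $\cW$.
\end{proof}

\section{Knots with prescribed polynomials}\label{sec:proofs}

We now prove the results stated in the introduction. We first collect what we have obtained so far.

\begin{prop}\label{prop:summary}
Let $I\subset R$ and $W\in R$ be as in Proposition~\ref{prop:Alexander}, and let $\mathcal O\subset B(S,k)$ be a non-empty open set. Then there is a kn\nobreak ot $K'$ such that $u(K')=1$, the jet of $V_{K'}$ lies in $\mathcal O$, and
\[
P_{K'}\equiv1+QW\pmod{I\cap(w-1)}.
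\]
\end{prop}

\begin{proof}
As $Q$ is a unit in $B$, Propositions~\ref{prop:Alexander} and~\ref{prop:dense} give $Y\in\cW$ that is congruent to $W$ modulo $I\cap(w-1)$ and such that the image of $1+QY$ lies in $\mathcal O\setminus\{1\}$. Let $K'$ be the knot provided by Proposition~\ref{prop:realise}. It is non-trivial since $V_{K'}\ne1$, and so $u(K')=1$.
\end{proof}

\thmhomfly*

\begin{proof}
Let $W=W_K$ be as in~\eqref{eqn:WK}. At $(w,\alpha)=(-1,-1)$, we have $Q=2$ and $P_K=V_K(i)=\pm1$. This gives condition~\eqref{it:Arf} of Proposition~\ref{prop:Alexander}. Let $-j$ be the value of $W$ at $(w,\alpha)=(1,0)$. Then $W-X_j\in(\alpha,w-1)$. As $(\alpha)+I=R$, this ideal is contained in $(\alpha)+(w-1)I$, which gives condition~\eqref{it:alpha}. Now apply Proposition~\ref{prop:summary}, with any choice of $S$, $k$, and $\mathcal O$. Since $P_{K'}$ and $P_K$ agree at $w=1$, the two knots have the same Alexander polynomial.
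\end{proof}

\subsection{The Jones polynomial.}
In the remaining theorems, $\alpha$ need not be invertible. This is where the value at $\omega$ enters.

\begin{lem}\label{lem:Jones}
Let $I\subset\Lambda$ be an ideal of finite index. Suppose that $W\in R$, that $f:=\jmath(1+QW)$ is admissible, and that $f(\omega)\ne-i\sqrt3$. Then $W$ and the ideal $\jmath^{-1}(I)$ satisfy the hypotheses of Proposition~\ref{prop:Alexander}.
\end{lem}

\begin{proof}
The ideal $\jmath^{-1}(I)$ has finite index, and condition~\eqref{it:Arf} follows from $f(i)=\pm1$, as before.

Let $\overline W\in\Z[w^{\pm1}]$ be obtained from $W$ by setting $\alpha=0$. At $(w,\alpha)=(\omega^2,0)$, we have $Q=2\omega^{-1}$, and the values of $1+QX_l$ for $l=0$, $1$, $-1$ are $1$, $i\sqrt3$, $-1$, respectively. So $\overline W-X_l$ is divisible by $w^2+w+1$ for some $l$. Let $j:=-\overline W(1)$. Setting $w=1$ shows that $j\equiv l\pmod3$, and hence $X_j-X_l$ is also divisible by $w^2+w+1$. Thus, $\overline W-X_j$ vanishes at $1$ and at $\omega^2$, and so
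\[
W-X_j\in(\alpha,w^3-1).
\]
The kernel of $\jmath$ contains $(1+w)^2-w(1+\alpha)^2$, which is congruent to $w^2+w+1$ modulo $\alpha$. Therefore, $w^3-1\in(\alpha)+(w-1)\jmath^{-1}(I)$, and condition~\eqref{it:alpha} holds.
\end{proof}

Mirroring a knot preserves its unknotting number and its Alexander polynomial, and replaces $t$ with $t^{-1}$ in its Jones polynomial. This substitution preserves admissibility, the class of ideals of finite index, and the set $[3/4,4/3]\setminus\{1\}$. It induces an isomorphism from $B(S,k)$ to $B(S^{-1},k)$, and it conjugates the value at $\omega$. So, when realising an admissible polynomial $f$ with a jet in a given open set, we may assume that $f(\omega)\ne-i\sqrt3$.

\thmmain*

\begin{proof}
Write $\pi=(I,S,k,\varepsilon)$, and let $\mathcal O\subset B(S,k)$ be the open set of jets whose derivatives are within $\varepsilon$ of those of $V_K$. By \eqref{eqn:LM} and~\eqref{eqn:classical}, the polynomial $V_K$ is admissible, and we may assume that $V_K(\omega)\ne-i\sqrt3$. By Lemma~\ref{lem:Jones}, we can apply Proposition~\ref{prop:summary} to $W_K$, $\jmath^{-1}(I)$, and $\mathcal O$. The resulting knot has the required properties.
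\end{proof}

For the last two proofs, let
\[
\Phi:=(t-1)^2(t^2+t+1)(t^2+1)(t^2-t+1).
\]
As in~\cite{ABF}, we use the fact that two polynomials satisfying~\eqref{eqn:classical} are congruent modulo $\Phi$ precisely when they agree at $i$ and at $\omega$. The polynomial $\jmath(1+QX_j)$ takes the value $(-1)^j$ at $i$, while its value at $\omega$ runs through $1$, $i\sqrt3$, $-1$ with period three. Together with their mirrors, these polynomials show that all eight admissible pairs $(f(i),f(\omega))$ occur. So the admissible polynomials form eight classes modulo~$\Phi$.

\thmclosure*

\begin{proof}
Suppose that $f$ is not admissible. The additive group $\Lambda/(\Phi)$ is free of rank eight. So, for a large integer $n$, the ideal $(n,\Phi)$, which has finite index, separates $f$ from the eight admissible classes. By \eqref{eqn:Wendt}--\eqref{eqn:classical}, these classes contain the Jones polynomials of all the knots with unknotting number one.

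Conversely, suppose that $f$ is admissible. We may assume that $f(\omega)\ne-i\sqrt3$. By~\eqref{eqn:classical}, we have $f=1+(1-t)(1-t^3)g$ for some $g\in\Lambda$ with $g(i)\in\{0,-1\}$. So $g\in\Z+(1+t^2)\Lambda$. The ring $\jmath(R)$ contains $t^{\pm2}$, $1+t^2$, and $t+t^{-1}$, and hence it contains $(1+t^2)\Lambda$. Thus, $g=\jmath(W)$ for some $W\in R$. The existence of $K'$ and the density of the jets now follow from Lemma~\ref{lem:Jones} and Proposition~\ref{prop:summary}.
\end{proof}

\subsection{Connected sums.}
We finally turn to higher unknotting numbers.

\thmhigher*

\begin{proof}
Let $d:=d(K)$. We claim that there are admissible polynomials $f_1,\dots,f_m$ whose product is congruent to $V_K$ modulo $I$. If $d\le1$, we can take $f_1=V_K$ and $f_j=1$ for $j>1$.

Suppose that $d\ge2$. Let $g_0:=t+t^3-t^4$ be the Jones polynomial of the right-handed trefoil. Modulo the four irreducible factors of $\Phi$, it is congruent to $1$, $1$, $-1$, and $2t-1$, respectively, and $(2t-1)^2\equiv-3$ modulo $t^2-t+1$. Hence, a maximal ideal of $\Lambda$ that contains both $\Phi$ and $g_0$ must contain $3$ and $t^2-t+1$, so it is $(3,t+1)$. By assumption, this is not one of the finitely many maximal ideals $\fm$ that contain $I$. So, by the Chinese remainder theorem, there is a polynomial $g\equiv g_0\pmod\Phi$ that lies in none of the ideals $\fm$. Then $g$ is admissible and invertible modulo $I$, and $g(\omega)=i\sqrt3$.

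By \eqref{eqn:LM} and~\eqref{eqn:classical}, there is an admissible polynomial $f_0$ such that $f_0g^{d-1}$ agrees with $V_K$ at $i$ and at $\omega$. So $V_K=f_0g^{d-1}+\Phi r$ for some $r\in\Lambda$. Choose $r'\in\Lambda$ with $r'g^{d-1}\equiv r\pmod I$, and set
\[
f_1:=f_0+\Phi r',\qquad f_2=\dots=f_d:=g,\qquad f_j:=1\text{ for }j>d.
\]
This proves the claim.

Let $n$ be the index of $I$, and let $p$ be a prime that does not divide $6n$. As $\Phi(-1)=24$, we can add an integer multiple of $n\Phi$ to each $f_j$ so that $f_j(-1)$ becomes divisible by $p$. This affects neither admissibility nor the class modulo $I$. By Theorem~\ref{thm:closure}, there are knots $K_1,\dots,K_m$ with unknotting number one such that
\[
V_{K_j}\equiv f_j\pmod{I\cap(p,t+1)}.
\]
Using the density statement, we first choose $K_2,\dots,K_m$ such that the jets of their Jones polynomials are units in $B$. We then choose $K_1$ such that the jet of the product $V_{K_1}\cdots V_{K_m}$ is as close as we like to that of $V_K$. So, for
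\[
K':=K_1\#\cdots\#K_m,
\]
the polynomial $V_{K'}$ agrees with $V_K$ to precision $\pi$.

Clearly, $u(K')\le m$. On the other hand, the order of $H_1(\Sigma(K_j))$ is $|V_{K_j}(-1)|$, which is divisible by $p$. Hence, $H_1(\Sigma(K');\F_p)$ has dimension at least $m$, and $u(K')\ge m$ by~\eqref{eqn:Wendt}.
\end{proof}

\end{document}
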